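\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,natbib}
\usepackage[left=1.3in,right=1.3in,top=1in,bottom=1in]{geometry}
\def\E{{\mathbb E}}
\def\ind{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{Assumption}[theorem]{\sc Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How the widths of confidence intervals add in non-parametric meta-analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $K$ independent studies are combined under a Gaussian model, the inverse squares of their interval widths add. We ask what replaces this law when one relies only on the frequentist guarantees of the intervals. For intervals of scales $s_1,\dots,s_K$, the shortest valid combined set has length asymptotically proportional to $(\sum_i s_i^{-p})^{-1/p}$. The exponent is $p=4$ if only the confidence level is guaranteed, $p=3$ if the intervals are also unbiased in Neyman's sense, and $p=2$ if they also have equal tails. We find the exact constant in each case. For $p=3$ and $p=4$ we give a rule that is valid for every $K$ and attains the constant at all regular distributions simultaneously. For $p=3$ no connected interval attains it, and filling the gaps in our optimal $95\%$ set lengthens it by $19\%$. The results also give the optimal constant for distribution-free inference in Chernoff's cube-root problem.

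\medskip\noindent
\textit{Keywords:} Confidence interval; Cube-root asymptotics; Expected length; Meta-analysis; Unbiasedness.
\end{abstract}

\section{Introduction}\label{sec:intro}

A meta-analysis pools independent studies in order to locate a parameter $\theta$ more precisely than any one of them does. Sometimes study $i$ supplies only a $1-\alpha$ confidence interval $I_i=[L_i,U_i]$, with no account of how it was computed. For this setting, \citet{liang} proposed an empirical likelihood (EL) method that avoids the Gaussian model. It uses the estimating functions
\begin{equation}\label{eq:VW}
V_i(\theta)=\ind\{\theta\in I_i\}-(1-\alpha),\qquad
W_i(\theta)=\frac{L_i+U_i-2\theta}{U_i-L_i}.
\end{equation}
The first has mean zero by the definition of an exact confidence interval, while the second needs a further assumption. Their theory concerns coverage. It leaves open how short a combined interval can be when it rests on properties of the first kind alone.

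Coverage indicators have been combined before. \citet{tian} used them for exact meta-analysis of $2\times2$ tables, and \citet{gasparin} merged independent confidence sets by a binomial vote. \citet{qin} gave a general merging scheme and studied its admissibility under arbitrary dependence. For independent and identically distributed sets, they showed that a fixed value covered with probability below $1-\alpha$ is excluded with probability tending to one exponentially fast. To our knowledge, the best possible length under independence has not been determined.

A second line of work becomes relevant when the intervals are unbiased, so that no value is covered more often than the true one. Then $\theta$ maximises an expected indicator, as in the cube-root problems of \citet{chernoff} and \citet{kim}. \citet{takatsu} constructed honest confidence sets for general optimisers by comparing each candidate with an estimate from a separate sample, and obtained rates for their diameters. We need the sharp constant, which requires a different comparison.

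In this paper we determine the optimal length, including its constant, under three nested guarantees. As in \citet{pratt}, \citet{cai} and \citet{armstrong}, we require coverage over a large class of distributions and evaluate length at particular ones. Most of the work concerns unbiased intervals. The equal-tailed case is classical in substance and is included for comparison.

Section~\ref{sec:model} introduces the guarantees, and Section~\ref{sec:main} presents the bounds and the rules that attain them. Three examples follow in Section~\ref{sec:app}, and a discussion in Section~\ref{sec:disc}. The theorems are proved in Appendix~\ref{app}.

\section{Model-based and coverage-based approaches}\label{sec:model}

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, $z_\gamma=\Phi^{-1}(\gamma)$, and $q=z_{1-\alpha/2}$. The conventional fixed-effect analysis assumes $I_i=[Y_i-qs_i,Y_i+qs_i]$ with $Y_i\sim\mathcal N(\theta,s_i^2)$. It returns an interval of length proportional to $(\sum_i s_i^{-2})^{-1/2}$.

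The confidence level alone cannot justify this length, even for Gaussian data. Take $s_i=1$ and $Y_i\sim\mathcal N(0,1)$, so that the intervals are exact for $\theta=0$. They become exact for $\theta=h$ when the variance of $Y_i$ is lowered by a suitable amount of order $h^2$. Detecting so small a change takes of the order of $h^{-4}$ studies. What can be concluded therefore depends on what else is promised. We consider three guarantees, each imposed on every study.
\begin{itemize}
\item[$(\mathrm G_4)$] \textit{Level:} $\Pr(\theta\in I_i)=1-\alpha$.
\item[$(\mathrm G_3)$] \textit{Unbiasedness:} $(\mathrm G_4)$ holds, and $\Pr(u\in I_i)\le\Pr(\theta\in I_i)$ for all $u$.
\item[$(\mathrm G_2)$] \textit{Equal tails:} $(\mathrm G_3)$ holds, and $\Pr(U_i<\theta)=\Pr(L_i>\theta)$.
\end{itemize}

A \textit{rule} maps the intervals to a set $C\subset\mathbb R$. It may be randomised, and $\ind\{u\in C\}$ must be jointly measurable. Fix $\alpha\in(0,1)$ and $\beta\in(0,1/2)$. A rule is \textit{$p$-valid} if $\Pr(\theta\in C)\ge1-\beta$ for every $\theta$ and all independent intervals satisfying $(\mathrm G_p)$ at $\theta$. The intervals need not be identically distributed, and no smoothness or moments are assumed.

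\section{Non-parametric meta-analysis of shortest length}\label{sec:main}

We evaluate length when
\[
I_i=\theta_0+s_iJ_i,
\]
where the $J_i$ are independent copies of a random interval $J=[A,B]$ with unknown law $P$. The scales $s_i>0$ are known, for example $s_i=n_i^{-1/2}$ for sample sizes $n_i$. Unexplained variation in width is part of $P$. Let $c(u)=\Pr(u\in J)$. This model and the two assumptions below play no part in validity.

\begin{Assumption}\label{asp:reg}
\textbf{Regular Intervals.}
\begin{itemize}
\item[(a)] Near $0$, the endpoints have twice continuously differentiable densities $f_A$ and $f_B$, with $f=f_A(0)>0$.
\item[(b)] $c(0)=1-\alpha$, $a=-c''(0)>0$, and $\sup_{|u|\ge r}c(u)<1-\alpha$ for every $r>0$.
\item[(c)] As $r\to0$, both $\Pr(B-A\le r\mid A=u)$ and $\Pr(B-A\le r\mid B=u)$ tend to $0$ uniformly over $|u|\le r$.
\end{itemize}
When $p=2$, assume also that $\Pr(B<0)=\Pr(A>0)$.
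\end{Assumption}

Since $c'=f_A-f_B$ vanishes at $0$, we also have $f_B(0)=f$. Gaussian and Student intervals satisfy Assumption~\ref{asp:reg}. For $p=3,4$, so does the unbiased interval for the logarithm of a normal variance, whose tails are unequal. Next, define
\[
\delta=\Big(\sum_{i=1}^K s_i^{-p}\Big)^{-1/p},\qquad \eps_i=\delta/s_i,\qquad \eps=\max_i\eps_i,
\]
so that $\sum_i\eps_i^p=1$. The scales may change with $K$.

\begin{Assumption}\label{asp:dom}
\textbf{No Dominant Study.} $\eps\to0$ as $K\to\infty$.
\end{Assumption}

This condition does not bound the ratios between scales. With $|C|$ denoting Lebesgue measure, the asymptotic mean length of a sequence of rules, in units of $\delta$, is
\[
\len(C)=\lim_{M\to\infty}\liminf_{K\to\infty}\E\min(|C|/\delta,M).
\]
A lower bound on $\len(C)$ also bounds $\liminf\E|C|/\delta$. Every equality stated for $\len$ remains true with $\limsup$ in its definition. Let $z=z_{1-\beta}$ and $Z\sim\mathcal N(0,1)$, and put
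\[
\kappa_4=\frac{a^2}{4\alpha(1-\alpha)},\quad
\kappa_3=\frac{a^2}{6f},\quad
\kappa_2=\frac{4f^2}{\alpha},\qquad
\Lambda_p=2\kappa_p^{-1/p}\,\E\big\{(z+Z)_+^{2/p}\big\}.
\]
Our main result is as follows. The rules it mentions are defined in Section~\ref{sec:rules}.

\begin{theorem}\label{thm:main}
Let $p\in\{2,3,4\}$, and let Assumptions~\ref{asp:reg} and~\ref{asp:dom} hold.
\begin{itemize}
\item[(i)] Every sequence of $p$-valid rules, even one designed for the given $(\theta_0,P)$, satisfies
\begin{equation}\label{eq:env}
\liminf_{K\to\infty}\Pr(\theta_0+\delta t\in C)\ \ge\ \Pi_p(t):=\Phi\big(z-\sqrt{\kappa_p|t|^p}\big),\qquad t\ne0,
\end{equation}
and $\len(C)\ge\Lambda_p$.
\item[(ii)] For $p=3,4$, the rule $C_p$ uses neither $\theta_0$ nor $P$ and is $p$-valid for every $K$. It satisfies $\Pr(\theta_0+\delta t\in C_p)\to\Pi_p(t)$ for every $t\ne0$, and $\len(C_p)=\Lambda_p$.
\item[(iii)] The rules $C_2^\vartheta$ and $C_2$ are $2$-valid for every $K$. We have $\len(C_2^\vartheta)=\Lambda_2$ when the prior guess $\vartheta$ equals $\theta_0$. The rule $C_2$ needs no guess, and $\len(C_2)=2z_{1-\beta/2}\,\kappa_2^{-1/2}$.
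\end{itemize}
\end{theorem}

For studies of equal scale, the optimal lengths are thus of order $K^{-1/4}$, $K^{-1/3}$ and $K^{-1/2}$. Part (ii) says that $C_3$ and $C_4$ are asymptotically uniformly most accurate. In particular, reweighting the studies by their observed widths cannot improve on them.

\subsection{Fixed-effect meta-analysis}\label{sec:rules}

Each rule starts from scores $X_i(\theta)\ge-\rho$ whose means are at most zero at the true value. To obtain coverage for every $K$, we replace the EL ratio by the statistic of \citet{gaffke},
\[
\mathcal P(x)=\Pr\Big(\sum_i x_iE_i\le\rho E_0\Big),
\]
where $E_0,E_1,\dots$ are independent standard exponential variables. \citet{vlassis} proved that
\begin{equation}\label{eq:VT}
\Pr\{\mathcal P(X)\le\beta\}\le\beta
\quad\text{if the $X_i$ are independent, $X_i\ge-\rho$ and $\E X_i\le0$.}
\end{equation}
This is Theorem~2.1 in \citet{ming}, applied to $1+X_i/\rho$. That paper also proves efficiency of the statistic for a bounded mean. Our rules have the form $\{\theta:\mathcal P(X(\theta))>\beta\}$.

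\begin{itemize}
\item Case I: level. The rule $C_4$ uses $X_i(\theta)=-\eps_i^2V_i(\theta)$ and $\rho=\alpha\eps^2$. For equal scales it is the binomial vote.

\item Case II: unbiasedness. Without looking at the data, split the studies into groups $\mathcal K_0$, $\mathcal K_1\ne\emptyset$ and $\mathcal K_2$, and choose $b>0$. Writing $\pi_j=\sum_{i\in\mathcal K_j}\eps_i^3$, we require
\[
\pi_j\to0,\quad \pi_jb\to\infty\quad(j=1,2),\qquad b^2\eps\to0.
\]
One choice is $b=\eps^{-1/3}$ and $\pi_1\sim\pi_2\sim\eps^{1/6}$. Let $N_j(u)=\sum_{i\in\mathcal K_j}\eps_i\ind\{u\in I_i\}$, and let $\tilde\theta$ be the leftmost maximiser of $N_1$. Refine it by fitting a parabola to $N_2$ at three points:
\[
\hat\theta=\tilde\theta+\frac{b\delta}{2}\,
\frac{N_2(\tilde\theta+b\delta)-N_2(\tilde\theta-b\delta)}
{2N_2(\tilde\theta)-N_2(\tilde\theta+b\delta)-N_2(\tilde\theta-b\delta)},
\]
with $\hat\theta=\tilde\theta$ if the denominator vanishes. Let $T(x)$ be the point of $[-b\delta,b\delta]$ nearest to $x$. The rule $C_3$ uses $\rho=\eps$ and
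\begin{equation}\label{eq:area}
X_i(\theta)=\eps_i\Big[\int_0^1\ind\{\hat\theta+vT(\theta-\hat\theta)\in I_i\}\,dv-\ind\{\theta\in I_i\}\Big],\qquad i\in\mathcal K_0.
\end{equation}

\item Case III: equal tails. Let $X_i(\theta)=\eps_i(\ind\{U_i<\theta\}-\ind\{L_i>\theta\})$ and $\rho=\eps$. Following \citet{pratt}, the rule $C_2^\vartheta$ uses the scores $\operatorname{sign}(\theta-\vartheta)X_i(\theta)$. The two-sided rule $C_2$ retains $\theta$ if $\mathcal P(X(\theta))$ and $\mathcal P(-X(\theta))$ both exceed $\beta/2$.
\end{itemize}

Validity follows from \eqref{eq:VT}, applied conditionally on $\hat\theta$ in Case II.

The score \eqref{eq:area} compares the coverage of $\theta$ with the \textit{average} coverage between $\hat\theta$ and $\theta$. The reason is that the least detectable way to make $\theta$ the true value is to flatten the coverage function between $\theta_0$ and $\theta$. The optimal test therefore depends on $\theta_0$, but only to within $o(\delta)$. Smoothing beats the cube-root rate, as in \citet{horowitz}, so a vanishing share of the studies supplies this accuracy. If the smoothness is absent, the pilot may be poor, but coverage is unaffected.

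\subsection{Confidence sets and confidence intervals}

The set $C_3$ can have gaps, and the next theorem shows that optimality requires them. Write $\conv C$ for the smallest interval containing $C$.

\begin{theorem}\label{thm:conn}
Under Assumptions~\ref{asp:reg} and~\ref{asp:dom} with $p=4$, we have $\len(\conv C_4)=\Lambda_4$. With $p=3$, there is $\gamma>0$ such that every sequence of $3$-valid rules whose values are intervals has $\len(C)\ge\Lambda_3+\gamma$. Moreover,
\[
\len(\conv C_3)=\frac{2\kappa_3^{-1/3}\,\Gamma(2/3)}{\int_0^\infty x^{-1/3}e^{-zx-x^2/2}\,dx}.
\]
\end{theorem}

\subsection{The relationship between $K$ and the sample size}

Exact guarantees need no relationship between $K$ and the sample sizes. For approximate guarantees, take $s_i=n^{-1/2}$, and suppose that the condition used by a rule may fail by a known amount $\zeta$. Let $w_i$ be the weight in the score, namely $\eps_i^2$ in Case I and $\eps_i$ otherwise. Subtracting $\zeta w_i$ from each signed score, and adding $\zeta\max_iw_i$ to $\rho$, restores validity by \eqref{eq:VT}.

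This changes $\sum X_i$ and $(\sum X_i^2)^{1/2}$ by at most $\zeta\sum w_i$, so the length calculations in the appendix are unaffected if $\zeta\sum w_i\to0$. In the three cases $\sum w_i$ equals $K^{1/2}$, $K^{2/3}$ and $K^{1/2}$. If $\zeta$ has the orders $n^{-1}$, $n^{-1}$ and $n^{-1/2}$ suggested by Edgeworth expansions, the protection is asymptotically free when
\[
K=o(n^{p/2}).
\]
For $p=2$ this is the order condition of \citet{liang}.

When instead $K/n^{p/2}\to\infty$, their moment assumptions on $W_i$ add nothing to an exact guarantee. Suppose that $W_i(\theta_0)$ has mean zero and variance less than a constant $M_0$, and that $\E(B-A)^{-2}<\infty$. The alternatives used to prove Theorem~\ref{thm:main}(i) have densities $1+O(K^{-1/p})$ with respect to $P$. Under them, $W_i(\theta_0+\delta t)$ has mean $O(K^{-1/p})=o(n^{-1/2})$ and variance eventually less than $M_0$. Hence the lower bound persists if coverage is required only when also $|\E W_i(\theta)|\le M_0n^{-1/2}$ and $\operatorname{var}W_i(\theta)\le M_0$.

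\subsection{Random-effects meta-analysis}

With random effects, $V_i(\theta)$ no longer has mean zero, and \citet{liang} discard it. The indicators remain usable, because the validity of $C_3$ requires only that coverage be greatest at $\theta$. Let $I_i=\theta+\xi_i+s_iJ_i$, where $\xi_i$ is independent of $J_i$ and has a symmetric unimodal density. If $c(u)$ is a non-increasing function of $|u|$, then $\Pr(u\in I_i)=\E\,c\{(u-\theta-\xi_i)/s_i\}$ is greatest at $u=\theta$ by the inequality of \citet{anderson}. Thus $C_3$ keeps its coverage for every $K$, whatever the between-study variance. We claim no optimality in this model.

\section{Application}\label{sec:app}

\subsection{Example 1: Gaussian intervals}

For $J=[Z-q,Z+q]$ we have $f=\phi(q)$ and $a=2q\phi(q)$. Table~\ref{tab} gives the constants at the $95\%$ level. The approximations for $p=3$ and $p=4$ cross near $K=140$ when the widths are equal, although a stronger guarantee can never hurt. They should therefore not be used to rank the rules at moderate $K$.

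\begin{table}[htb]
\centering
\caption{Asymptotic mean length as a multiple of $(\sum_i|I_i|^{-p})^{-1/p}$, for Gaussian intervals and $\alpha=\beta=0.05$. The conventional interval has $p=2$ and multiple $1$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Guarantee & $p$ & $\kappa_p$ & Optimum & $\conv C_p$\\
\midrule
Level & 4 & 0.276 & 0.85 & 0.85\\
Unbiasedness & 3 & 0.150 & 1.28 & 1.53\\
Equal tails & 2 & 0.273 & 1.63 & 1.91\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example 2: The EL ratio based on the confidence level}

Take equal scales and $p=4$, and let $\mathcal L(\theta)$ be the empirical likelihood built from $V_i$ in \eqref{eq:VW}. Then $-2\log\{K^K\mathcal L(\theta)\}$ is the binomial deviance of the number of intervals covering $\theta$. By Appendix~\ref{app:13}, at $\theta=\theta_0+\delta t$ it equals $(Z_K+\sqrt{\kappa_4}\,t^2)^2+o_P(1)$ locally uniformly, where $Z_K\Rightarrow Z$. It is also uniformly large for large $|t|$. Minimising over $t$ gives
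\[
-2\log\frac{\mathcal L(\theta_0)}{\sup_\theta\mathcal L(\theta)}\Rightarrow\min(Z,0)^2.
\]
Under Assumption~\ref{asp:reg}, the limit is therefore an equal mixture of a point mass at zero and $\chi^2(1)$, and the $\chi^2(1)$ calibration of \citet{liang} is conservative. \citet{dovonon} found a similar mixture in another problem where the expected estimating function has zero derivative.

\subsection{Example 3: The modal interval}

Given a sample $Y_1,\dots,Y_K$ and $w>0$, \citet{chernoff} estimated the maximiser of $\Pr(|Y-u|\le w)$. Put $I_i=[Y_i-w,Y_i+w]$ and $s_i=1$. The rule $C_3$ does not use $\alpha$, so it is a distribution-free confidence set for this maximiser. The alternatives in our lower bound are absolutely continuous with respect to $P$, so they preserve the width $2w$. Hence, under Assumption~\ref{asp:reg}, $\Lambda_3K^{-1/3}$ is the optimal asymptotic mean length in this problem too.

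For comparison, consider testing $\theta_0+\delta t$ against a single estimated maximiser, as in \citet{takatsu}. With $\theta_0$ itself as the estimate and no loss from splitting, the squared signal-to-noise ratio tends to $(at^2/2)^2/(2f|t|)=\tfrac34\kappa_3|t|^3$. Averaging over the segment recovers the remaining quarter.

\section{Discussion}\label{sec:disc}

The root-$K$ gain of meta-analysis survives the loss of the Gaussian assumption if each interval divides its error probability equally between the tails. Without that knowledge the gain falls to a cube root for unbiased intervals, and to a fourth root when only the level is known. It is therefore useful for studies to state how their error probability is divided.

Two constants remain undetermined. For connected intervals under $(\mathrm G_3)$, Theorem~\ref{thm:conn} only brackets the optimum. Under $(\mathrm G_2)$, we have not found the best translation-equivariant rule. The pilot in Case II was chosen to keep the proof short, and its tuning for realistic $K$ needs numerical study.

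\appendix
\section{Proofs}\label{app}

After a shift and a change of units, we may take $\theta_0=0$ and $\delta=1$, so that $I_i=J_i/\eps_i$. Assumption~\ref{asp:reg} gives a constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:c}
c(0)-c(u)=\tfrac12au^2+O(|u|^3),\qquad c(0)-c(u)\ge c_0(|u|\wedge1)^2
\end{equation}
for all $u$. It also gives $\Pr(|A|\le u)+\Pr(|B|\le u)=O(u\wedge1)$ for $u>0$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{lemma}\label{lem:alt}
For all small $|h|$ there is a function $g_h$ of $J$, with $\E g_h=0$, such that the law $(1+g_h)\,dP$ satisfies $(\mathrm G_p)$ at $h$. As $h\to0$, we have $\sup|g_h|=O(|h|)$ and $\E g_h^2\sim\kappa_p|h|^p$.
\end{lemma}

\begin{proof}
By reflection, assume $h>0$. Put $\Delta=c(0)-c(h)\sim ah^2/2$. For disjoint events $F$ and $F'$, write $\chi(F,F')=\ind_F/\Pr(F)-\ind_{F'}/\Pr(F')$. For $p=4$, the function $g_h=\Delta\,\chi(\{h\in J\},\{h\notin J\})$ has the stated properties.

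For $p=3$, let $r=\sqrt h$ and $F=\{B-A>2r\}$. Set $\tilde f_A(u)=f_A(u)\Pr(F\mid A=u)$, and define $\tilde f_B$ likewise. By Assumption~\ref{asp:reg}(c), both tend to $f$ uniformly on $[0,h]$. Let $k=-c'$ on $[0,h]$ and $k=0$ elsewhere, so that $k\ge0$ and $\int k=\Delta$. Define
\[
g_h=\frac{\ind_F}{2}\Big\{\frac{k(A)}{\tilde f_A(A)}-\frac{k(B)}{\tilde f_B(B)}\Big\}
+\frac\Delta2\,\chi\big(\{J\supset[-r,r]\},\{J\cap[-r,r]=\emptyset\}\big),
\]
where a ratio with zero numerator is zero. The last two events have probabilities tending to $1-\alpha$ and $\alpha$. Thus $\E g_h=0$, $\sup|g_h|=O(h)$ and $\E|g_h|\le2\Delta$.

On $F$, if one endpoint lies in $[0,h]$, the other lies outside $[-r,r]$. For $|u|\le r$, the new coverage function is therefore
\[
c(u)+\frac12\int_{-\infty}^uk-\frac12\int_u^\infty k+\frac\Delta2=c(u)+\int_{-\infty}^uk.
\]
This equals $1-\alpha$ on $[0,h]$. It is smaller on the rest of $[-r,r]$, because $c$ decreases on $[0,r]$. For $|u|>r$, coverage changes by $O(h^2)$, while $c(0)-c(u)\ge c_0h$. Hence $(\mathrm G_3)$ holds at $h$. Since $k(u)=au+O(h^2)$ on $[0,h]$, we have, in $L^2(P)$,
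\begin{equation}\label{eq:g}
g_h=\frac a{2f}\big(A\ind\{0\le A\le h\}-B\ind\{0\le B\le h\}\big)+o(h^{3/2}).
\end{equation}
Both endpoints lie in $[0,h]$ with probability $o(h)$, so $\E g_h^2\sim(a/2f)^2\,2fh^3/3=\kappa_3h^3$.

For $p=2$, start from the law just constructed. Its tail probabilities at $h$ are $\alpha/2+\omega$ for $\{B<h\}$ and $\alpha/2-\omega$ for $\{A>h\}$, where $\omega=fh+O(h^2)$. Add $\omega\,\chi(\{A>r\},\{B<-r\})$ to $g_h$. This equalises the tails and leaves coverage on $[-r,r]$ unchanged. For $|u|>r$, the total increase in coverage is at most
\[
2\Delta+\omega\,\frac{\Pr(r<A\le|u|)}{\Pr(A>r)}=O\{h(|u|\wedge1)\},
\]
while $c(0)-c(u)\ge c_0\sqrt h\,(|u|\wedge1)$. Hence $(\mathrm G_2)$ holds at $h$. The added term dominates in $L^2(P)$, and $\E g_h^2\sim4f^2h^2/\alpha$.
\end{proof}

Fix $t\neq0$, and put $g_i=g_{\eps_it}(J_i)$ and $d=(\kappa_p|t|^p)^{1/2}$. If each $J_i$ has law $(1+g_{\eps_it})\,dP$, the intervals satisfy $(\mathrm G_p)$ at $t$. The log likelihood ratio of this law to the true one is $\ell_t=\sum_i\log(1+g_i)$. We have $\max_i\sup|g_i|\to0$ and $\sum_i\E g_i^2\to d^2$, so $\sum_ig_i^2\to d^2$ in probability. Taylor's formula and Lindeberg's theorem give
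\begin{equation}\label{eq:lan}
\ell_t=\sum_ig_i-d^2/2+o_P(1)\Rightarrow dZ-d^2/2.
\end{equation}
Let $\lambda=\exp(dz-d^2/2)$, $\varphi=\ind\{t\notin C\}$ and $\varphi^*=\ind\{\lambda e^{\ell_t}<1\}$. Validity implies $\E\,\varphi e^{\ell_t}\le\beta$, and hence
\begin{equation}\label{eq:NP}
\E\varphi\le\lambda\beta+\E(1-\lambda e^{\ell_t})_+-\E\big\{|\varphi-\varphi^*|\,|1-\lambda e^{\ell_t}|\big\}.
\end{equation}
By \eqref{eq:lan}, the middle term tends to $\Phi(d-z)-\lambda\beta$. This proves \eqref{eq:env}. Finally,
\begin{equation}\label{eq:pratt}
\E\min(|C|,M)\ge\int_{-M/2}^{M/2}\Pr(t\in C)\,dt,
\end{equation}
and $\int\Pi_p=\Lambda_p$. Fatou's lemma completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main} in Cases I and III}\label{app:13}

We first record two tools. Write $S=\sum x_i$ and $Q=\sum x_i^2$, and suppose that $\rho$ and $\max_i|x_i|$ are $O(\eps)$. The Berry--Esseen and Chebyshev inequalities, applied to the exponential variables, give
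\begin{equation}\label{eq:P}
\mathcal P(x)=\Phi(-S/\sqrt Q)+O(\eps/\sqrt Q),\qquad
\mathcal P(x)\le\frac{Q+\rho^2}{(S-\rho)^2}\quad\text{if }S>\rho.
\end{equation}
We write $S(t)$ and $Q(t)$ for these sums at $x=X(t)$.

Next, let $\psi_i(t)$ be either $\ind\{t\in I_i\}$ or $\ind\{U_i<t\}-\ind\{L_i>t\}$, and let $\Psi(t)=\sum_iw_i\{\psi_i(t)-\psi_i(0)\}$ for fixed weights $w_i$. Then, with an implied constant depending only on $P$,
\begin{equation}\label{eq:max}
\E\sup_{|t|\le r}|\Psi(t)-\E\Psi(t)|^2=O\Big\{\sum_iw_i^2(\eps_ir\wedge1)\Big\},\qquad0<r\le\infty.
\end{equation}
Indeed, on each half-line $\Psi$ is a signed sum of two processes such as $\sum_iw_i\ind\{0<L_i\le t\}$. Symmetrise, condition on the endpoints and sort them. The result is a sequence of partial sums with independent random signs. Doob's inequality bounds the second moment of its maximum by $4\sum_iw_i^2\ind\{0<L_i\le r\}$, and taking expectations gives \eqref{eq:max}.

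Now let $p=4$ or $p=2$. The weights $w_i=\eps_i^{p/2}$ have $\sum w_i^2=1$, so $Q(t)\le1$. Put $v_4=\alpha(1-\alpha)$ and $v_2=\alpha$. Then $Q(0)\to v_p$ in probability, and $Z_K=S(0)/\sqrt{v_p}\Rightarrow Z$.

Fix $R$. Uniformly over $|t|\le R$, \eqref{eq:max} gives $S(t)=S(0)+\E S(t)+o_P(1)$. The mean $\E S(t)$ tends uniformly to $at^2/2$ if $p=4$, and to $2ft$ if $p=2$. Also, $|Q(t)-Q(0)|$ is at most the sum of $w_i^2$ over the studies with an endpoint in $[-R,R]$, which has mean $O(\eps R)$. Therefore, uniformly over $|t|\le R$,
\begin{equation}\label{eq:loc}
\frac{S(t)}{\sqrt{Q(t)}}=Z_K+\sqrt{\kappa_p}\,t^{p/2}+o_P(1).
\end{equation}

For $|t|\ge R$ and large $K$, \eqref{eq:c} gives $\E S(t)\ge c_0R^2$ if $p=4$. If $p=2$, monotonicity gives $\operatorname{sign}(t)\E S(t)\ge fR$. Moreover, $\sup_t|S(t)-\E S(t)|$ has bounded second moment by \eqref{eq:max}. By the second bound in \eqref{eq:P}, each rule excludes all $|t|\ge R$ with probability at least $1-O(R^{-p})$.

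Combine this with \eqref{eq:loc} and the first bound in \eqref{eq:P}. For each $\eta>0$, with probability tending to one, $C_4$ lies between the two intervals $\{t:Z_K+\sqrt{\kappa_4}\,t^2<z\pm\eta\}$. Thus $\Pr(t\in C_4)\to\Pi_4(t)$, and both $|C_4|$ and $|\conv C_4|$ converge in law to $2\kappa_4^{-1/4}(z-Z)_+^{1/2}$. This proves all the claims for $p=4$, including the one in Theorem~\ref{thm:conn}.

In the same way, $C_2^{\theta_0}$ and $C_2$ are approximated by the intervals
\[
\{t:\operatorname{sign}(t)Z_K+\sqrt{\kappa_2}\,|t|<z\}\quad\text{and}\quad\{t:|Z_K+\sqrt{\kappa_2}\,t|<z_{1-\beta/2}\}.
\]
Their limiting mean lengths are those in part (iii).\qed

\subsection{Proof of Theorem~\ref{thm:main} in Case II}

For a group $\mathcal K_j$, put $H(t)=N_j(0)-N_j(t)$ and $\bar H=\E H$, and define
\[
m(r)=\sum_{i\in\mathcal K_j}\eps_i(\eps_ir\wedge1)^2,\qquad
D(r)=\sum_{i\in\mathcal K_j}\eps_i^2\ind\{|L_i|\wedge|U_i|\le r\}.
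\]
Then $m(r)=\pi_jr^2$ for $r\le1/\eps$. By \eqref{eq:c},
\begin{equation}\label{eq:H}
\bar H(t)\ge c_0m(|t|),\qquad \bar H(t)=\pi_j\{at^2/2+O(\eps|t|^3)\}.
\end{equation}

\begin{lemma}\label{lem:peel}
Let $\eta>0$ and $1\le R\le1/\eps$. Outside an event of probability $O\{(\eta^2\pi_jR^2)^{-1}\}$, we have for all $r\ge R$
\[
\sup_{|t|\le r}|H(t)-\bar H(t)|\le\eta\,m(r),\qquad D(r)\le\eta^2m(r)^2.
\]
\end{lemma}

\begin{proof}
Let $\Xi(r)=\sup_{|t|\le r}|H(t)-\bar H(t)|^2+D(r)$. For $1\le r\le\infty$ we have $\eps_i\le\eps_ir\wedge1$, so \eqref{eq:max} and the bound on endpoint probabilities give $\E\,\Xi(r)=O\{m(r)\}$. For $l\ge1$, let $R_l=\sup\{r:m(r)\le2^lm(R)\}$, which may be infinite. By continuity, $m(R_l)\le2^lm(R)$.

Each $r\ge R$ satisfies $2^{l-1}m(R)\le m(r)\le2^lm(R)$ for some $l\ge1$. If either inequality of the lemma fails at $r$, then $\Xi(R_l)>\eta^24^{l-1}m(R)^2$. Apply Markov's inequality and sum over $l$.
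\end{proof}

\textit{Step 1: the pilot.} Apply Lemma~\ref{lem:peel} to $\mathcal K_1$ with $R=b$ and $\eta=c_0/2$. With probability tending to one, $N_1(t)<N_1(0)$ for all $|t|\ge b$, so $|\tilde\theta|<b$. Condition on such a $\tilde\theta$. At each of the points $u=\tilde\theta,\tilde\theta\pm b$, \eqref{eq:max} and \eqref{eq:H} give
\[
N_2(0)-N_2(u)=\tfrac12\pi_2au^2+O(\pi_2\eps b^3)+O_P(\sqrt{\pi_2b})=\pi_2\{\tfrac12au^2+o_P(b)\}.
\]
Since $|\tilde\theta|<b$, it follows that
\[
\hat\theta=\tilde\theta+\frac b2\cdot\frac{-2ab\tilde\theta+o_P(b)}{ab^2+o_P(b)}=o_P(1).
\]

\textit{Step 2: distant values.} From now on $H$, $m$ and $D$ refer to $\mathcal K_0$, for which $\pi_0\to1$. With $u_v=\hat\theta+vT(t-\hat\theta)$,
\begin{equation}\label{eq:S}
S(t)=H(t)-\int_0^1H(u_v)\,dv.
\end{equation}
Fix $R\ge10$, and suppose that $|\hat\theta|\le1$ and $|t|\ge R$. Then $|u_v|\le\min(|t|,\,1+v|t|,\,1+b)$. In particular, $Q(t)\le D(|t|)$.

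We claim that $\int_0^1\bar H(u_v)\,dv\le\bar H(t)/2$ for large $K$, uniformly in such $t$ and $\hat\theta$. Choose $M_1\ge2$ with $c_0M_1^2\ge4a$. By \eqref{eq:H}, $\bar H(u)=\{1+o(1)\}au^2/2$ uniformly over $|u|\le M_1b$. If $|t|\le M_1b$, the claim follows from $\int_0^1(1+v|t|)^2dv\le0.45\,t^2$. If $|t|>M_1b$, it follows from $\bar H(u_v)\le ab^2$ and $\bar H(t)\ge c_0m(M_1b)\ge2ab^2$.

Apply Lemma~\ref{lem:peel} with $\eta=c_0\sqrt\beta/8$. Outside its exceptional event, for all $|t|\ge R$,
\[
S(t)\ge(c_0/2-2\eta)\,m(|t|)\ge c_0m(|t|)/4,\qquad Q(t)\le\eta^2m(|t|)^2.
\]
Since $m(|t|)\ge\pi_0R^2$ and $\rho\to0$, \eqref{eq:P} gives $\mathcal P(X(t))\le\beta$ for all these $t$ when $K$ is large. Thus
\begin{equation}\label{eq:tight}
\limsup_{K\to\infty}\Pr(C_3\not\subset[-R,R])=O(R^{-2}).
\end{equation}

\textit{Step 3: nearby values.} By Assumption~\ref{asp:reg}(c), both endpoints of $I_i$ lie in $[-R,R]$ with probability $o(\eps_i)$, uniformly in $i$. Hence, uniformly over $t,t'\in[-R,R]$,
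\begin{equation}\label{eq:incr}
\sum_{i\in\mathcal K_0}\eps_i^2\,\E\big(\ind\{t\in I_i\}-\ind\{t'\in I_i\}\big)^2\to2f|t-t'|.
\end{equation}
We use the functional central limit theorem of \citet[Theorem 10.6]{pollard} for sums of independent processes. It requires manageability, bounded total second moments and a Lindeberg condition for the envelopes, convergence of covariances, and control of the increments, for which \eqref{eq:incr} suffices.

The summands of $H$ are differences of monotone processes, so they are manageable. Their envelopes $\eps_i\ind\{|L_i|\wedge|U_i|\le R\}$ are at most $\eps$, with second moments summing to $O(R)$. The squared means of the summands sum to $O(\sum\eps_i^6)\to0$, so \eqref{eq:incr} also determines the covariances. In the uniform norm on $[-R,R]$, therefore,
\[
H(t)\Rightarrow\tfrac12at^2+\sqrt{2f}\,\mathbb W(t),
\]
where $\mathbb W$ is a two-sided standard Brownian motion.

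On this range the truncation $T$ is inactive with probability tending to one. By \eqref{eq:S}, Step 1 and integration by parts, uniformly over $1/R\le|t|\le R$,
\[
S(t)=H(t)-\frac1t\int_0^tH(u)\,du+o_P(1)\ \Rightarrow\ \frac{at^2}3+\frac{\sqrt{2f}}t\int_0^tu\,d\mathbb W(u).
\]

To treat $Q$, let the measure $\nu$ give mass $\eps_i^2$ to each endpoint of $I_i$, for $i\in\mathcal K_0$. The $\nu$-mass of a subinterval of $[-R,R]$ has mean tending to $2f$ times its length, and variance $O(\eps^2)$. By monotonicity, the convergence in probability is uniform over subintervals. Studies with both endpoints in $[-R,R]$ contribute $o_P(1)$ to $\nu$ on this range and to $Q$. If exactly one endpoint $x$ of $I_i$ lies between $\hat\theta$ and $t$, then $X_i(t)^2=\eps_i^2(x-\hat\theta)^2/(t-\hat\theta)^2$, and if neither does then $X_i(t)=0$. The last ratio is monotone in $x$ and lies in $[0,1]$. Integrating it against $\nu$ gives $Q(t)\to2f|t|/3$ in probability, uniformly over $1/R\le|t|\le R$.

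Together these give, uniformly on the same range,
\begin{equation}\label{eq:BM}
\frac{S(t)}{\sqrt{Q(t)}}\Rightarrow\frac{y+\mathbb B_\pm(y)}{\sqrt y},\qquad y=\kappa_3|t|^3.
\end{equation}
Here the sign is that of $t$. The processes $\mathbb B_+$ and $\mathbb B_-$ are independent standard Brownian motions, obtained by a change of time in the stochastic integral. By \eqref{eq:P}, $\Pr(t\in C_3)\to\Pi_3(t)$ for $t\ne0$. Finally,
\[
\E\min(|C_3|,M)\le\int_{-R}^R\Pr(t\in C_3)\,dt+M\Pr(C_3\not\subset[-R,R]).
\]
Let $K\to\infty$ and then $R\to\infty$. By \eqref{eq:tight} the upper limit is at most $\Lambda_3$, and part (i) gives equality as $M\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:conn} for $p=3$}

\textit{The strict gap.} Suppose that no such $\gamma$ exists. By \eqref{eq:pratt}, there are $K_j\to\infty$ and $3$-valid interval-valued rules $C^{(j)}$ for $K_j$ studies such that
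\[
\int_{-j}^j\Pr(t\in C^{(j)})\,dt\le\Lambda_3+1/j.
\]
By \eqref{eq:env} and dominated convergence, $\int\{\Pi_3(t)-\Pr(t\in C^{(j)})\}_+\,dt\to0$. Since $\int\Pi_3=\Lambda_3$, it follows that $\int_{-j}^j|\Pr(t\in C^{(j)})-\Pi_3(t)|\,dt\to0$. Along a subsequence, $\Pr(t\in C^{(j)})\to\Pi_3(t)$ for almost every $t$. Choose three such points $0<t_1<t_2<t_3$.

At each of these points, the last term of \eqref{eq:NP} tends to zero. As $\ell_t$ has a continuous limit law, $\Pr(\varphi\ne\varphi^*)\to0$. By \eqref{eq:g} and \eqref{eq:lan}, the vector $(\ell_{t_1},\ell_{t_2},\ell_{t_3})$ is asymptotically normal with covariances $\kappa_3\min(t_k,t_l)^3$. This matrix is non-singular. With probability bounded away from zero, therefore, $C^{(j)}$ contains $t_1$ and $t_3$ but omits $t_2$. That is impossible for an interval.

\textit{The convex hull.} Let $y_\pm=\sup\{y>0:y+\mathbb B_\pm(y)\le z\sqrt y\}$. The process $\tilde{\mathbb B}(x)=x\,\mathbb B_+(1/x)$ is a Brownian motion, and
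\[
\tau:=1/y_+=\inf\{x>0:1+\tilde{\mathbb B}(x)\le z\sqrt x\}.
\]
Since $z>0$, we have $0<\tau<\infty$ almost surely. By the strong Markov property and the law of the iterated logarithm, the inequality holds strictly at times arbitrarily soon after $\tau$. Thus $y_+$ is almost surely unchanged if its defining inequality is made strict, and the same is true of $y_-$.

It follows that the last retained point on each side is a continuous functional at almost every limit path in \eqref{eq:BM} for which it lies in $1/R<|t|<R$. Using \eqref{eq:P} and \eqref{eq:tight}, and letting $R\to\infty$, we obtain
\[
|\conv C_3|\Rightarrow\kappa_3^{-1/3}\big(y_+^{1/3}+y_-^{1/3}\big).
\]
We compute the mean by the martingale method of \citet{shepp}. For $\lambda>0$, the martingale $\exp\{-\lambda\tilde{\mathbb B}(x)-\lambda^2x/2\}$ is bounded by $e^\lambda$ up to time $\tau$. Optional stopping gives
\[
e^{-\lambda}=\E\exp\big(-\lambda z\sqrt\tau-\lambda^2\tau/2\big).
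\]
Multiply by $\lambda^{-1/3}$, integrate over $\lambda>0$ and substitute $x=\lambda\sqrt\tau$. This yields
\[
\Gamma(2/3)=\E(\tau^{-1/3})\int_0^\infty x^{-1/3}e^{-zx-x^2/2}\,dx.
\]
Since $\E\,y_\pm^{1/3}=\E(\tau^{-1/3})$, the formula follows.\qed

\end{document}
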